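# Bayesian or Linear? Learning Rules for Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a decision maker who experiments with finitely many actions, each of which either succeeds or fails. Her beliefs do not depend on the order of her observations, she expects no experiment to move them on average, and she expects any action, if repeated, eventually to produce both outcomes. We determine all learning rules with these properties. When every action is informative about every other, directly or through a chain, the rule is either Bayesian or *linear*, and the linear rules are explicit weighted averages on a network. In general, a Bayesian core feeds a hierarchy of linear rules. If the belief about each action responds to that action's outcomes and is ranked against the belief about some other action, as for a seller facing downward sloping demand, only Bayesian rules remain.

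*Key words:* Bandit problems; correlated arms; martingale beliefs; exchangeability; non-Bayesian learning.

## 1 Introduction

A *learning rule* specifies, after each history of experiments, the probability that a decision maker (DM) assigns to the success of each of her actions. Bandit models take this rule to be Bayesian: the DM has a prior over the vector of success rates and updates it. Piermont and Teper (2016, 2019) show how to elicit a learning rule from preferences over contingent plans. They prove that it is Bayesian exactly when it satisfies a symmetry axiom, under which all reorderings of a history are equally likely.

Symmetry lies close to the conclusion it delivers. Bayesian learning is usually recognized by two more modest properties. Beliefs depend on the evidence and not on its order, and beliefs form a martingale. Piermont and Teper (2016, footnote 5) point to martingale beliefs as a more general model, with independent actions in mind. What do the two properties imply when actions are informative about one another?

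They do not imply Bayesianism. Take two actions. Suppose that after $t_a$ trials of $a$ with $s_a$ successes, and similarly for $b$, the DM's beliefs solve

$$\mu_a=\frac{s_a+1+\mu_b}{t_a+3},\qquad \mu_b=\frac{s_b+1+\mu_a}{t_b+3}. \tag{1}$$

She uses Laplace's rule of succession and counts her belief about the other action as one more observation. These beliefs are independent of order, and they form a martingale whichever actions she takes. Now suppose $a$ has succeeded once and failed once. She assigns probability $9/34$ to two further successes if she tries $a$ and then $b$, and $5/19$ if she tries $b$ and then $a$. No prior generates these numbers.

Our main result is that rules like (1) are the only alternative to Bayes. Throughout, there are finitely many actions with two outcomes each, and the DM expects every action eventually to produce both. Theorem 1 considers rules in which informational spill-overs connect all the actions. Such a rule is an order-independent martingale if and only if it is Bayesian or linear. No functional form is assumed. It follows that one nonlinear response to the evidence, at one history, implies symmetry at every history. It also follows that one violation of symmetry implies that the whole rule is determined by the beliefs held after at most one trial.

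The reason is that an experimenter chooses the order of her experiments. She can try $a$ and then $b$, or $b$ and then $a$. Both plans lead to the same four bodies of evidence, and under both her beliefs must average out to their current value. So either the plans assign the same probabilities to the four outcomes, or the two observations enter her beliefs additively. This alternative holds history by history. An analytic continuation argument shows that the same branch must hold at all histories. Additivity then spreads from one pair of actions along the spill-overs to all the others.

The remaining results complete the classification. Theorem 2 identifies the linear rules in which no action is ignored: like (1), they average own experience with the beliefs about other actions. Theorem 3 drops connectedness and finds a Bayesian core followed by linear blocks. Theorem 4 shows that the linear blocks disappear when beliefs are responsive and each action is ranked against another. This gives a foundation for Bayesian price experimentation that does not assume symmetry. It does the same for actions with three or more outcomes, provided that the DM can run any yes-or-no test on the outcome.

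Section 2 sets up the model. Section 3 gives the axioms and the dichotomy. Sections 4–6 treat linear rules, one-way spill-overs and ranked actions. Section 7 discusses earlier work, consistency with a stochastic process, and the scope of the assumptions. Proofs are collected in the Appendices.

## 2 Technical Framework

Let $\mathcal A$ be a finite set of actions. A trial of an action yields a success ($1$) or a failure ($0$), and a *history* $h$ is a finite sequence of action-outcome pairs. A *learning rule* is a family of numbers $\mu_{h,a}\in(0,1)$, where $\mu_{h,a}$ is the probability, after $h$, that the next trial of $a$ succeeds. The probability of a sequence of outcomes, given the actions taken, is the product of the successive one-step probabilities.

These are the beliefs in the subjective expected experimentation (SEE) representation of Piermont and Teper (2016, Theorem 2), where they are uniquely identified from preferences over plans. We therefore state the axioms directly on beliefs.

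**Definition.** For $a\neq b$, action $a$ *influences* $b$, written $a\to b$, if $\mu_{(h,a,1),b}\neq\mu_{(h,a,0),b}$ for some $h$. A rule is **connected** if a directed path of influence leads from every action to every other.

The *count* of a history is $n=(t,s)$, where $t_a$ is the number of trials of $a$ and $s_a$ the number of successes. Let $T$ be the diagonal matrix with entries $t_a$. A subscript $B\subseteq\mathcal A$ denotes restriction to the actions in $B$. For $p\in[0,1]^{\mathcal A}$, write $\ell_n(p)=\prod_a p_a^{s_a}(1-p_a)^{t_a-s_a}$.

**Definition.** A rule is **Bayesian** if there is a probability measure $\theta$ on $(0,1)^{\mathcal A}$ such that, after every history with count $n$, the belief about $a$ is

$$\mu_a(n)=\frac{\int p_a\,\ell_n(p)\,d\theta(p)}{\int \ell_n(p)\,d\theta(p)}. \tag{2}$$

The prior may correlate the success rates arbitrarily. In the terminology of Piermont and Teper, these beliefs are consistent with a strongly exchangeable process.

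**Definition.** A rule is **linear** if there are a vector $m$ and a square matrix $K$ such that, after every history, $I+KT$ is invertible and the vector of beliefs is

$$\mu(n)=(I+KT)^{-1}(m+Ks). \tag{3}$$

Equivalently, $\mu=m+Kw$, where $w_a=s_a-t_a\mu_a$ is the number of successes of $a$ that the current belief leaves unexplained. The matrix $K$ need not be symmetric.

## 3 Inductive Learning

The first axiom says that two histories containing the same evidence induce the same preferences.

**A1. (FD: Frequency Dependence).** *If $h'$ is a permutation of $h$, then $\mu_{h',a}=\mu_{h,a}$ for all $a$.*

The second says that the odds at which the DM bets on $b$ do not change if a trial of $a$ is to be run first. She cannot expect to make herself more optimistic by her choice of experiment. The name follows Lehrer and Teper (2015).

**A2. (LC: Local Consistency).** *For all $h$ and all $a,b\in\mathcal A$, possibly equal,*

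$$\mu_{h,b}=\mu_{h,a}\,\mu_{(h,a,1),b}+(1-\mu_{h,a})\,\mu_{(h,a,0),b}.$$

The third is a regularity condition. For a Bayesian it excludes atoms at the success rates $0$ and $1$.

**A3. (OM: Open-Mindedness).** *After every history and for every $a$, the probability that $k$ consecutive trials of $a$ all have the same outcome tends to zero as $k\to\infty$.*

Call a rule **inductive** if it satisfies FD, LC and OM.

**Theorem 1 (Bayesian or Linear).** *A connected learning rule is inductive if and only if it is Bayesian or linear. The prior $\theta$ in the first case, and the pair $(m,K)$ in the second, are unique. If a connected rule is both Bayesian and linear, then for any two actions either $\mu_a\equiv\mu_b$ or $\mu_a\equiv1-\mu_b$.*

*Proof.* In Appendix B. ■

**Remark 1.** Under a linear rule, the difference that a success rather than a failure makes to beliefs does not depend on the outcomes of the other trials. Thus, for a connected inductive DM, one observed interaction between two outcomes proves that she is Bayesian.

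## 4 Linear Rules and Networks

Formula (3) defines a learning rule only if its values stay between zero and one. This restriction can be solved explicitly.

Interchange the labels "success" and "failure" for some actions, if desired. Partition $\mathcal A$ into groups $G_1,\dots,G_r$, and choose weights $\lambda_a>0$. Let $\Psi:[0,1]^r\to[0,1]^r$ be an affine map with no fixed point on the boundary of the cube.

**Definition.** The **network rule** with these parameters assigns the belief $z_j$ to every action in $G_j$, where

$$z_j=\frac{\Psi_j(z)+\sum_{a\in G_j}\lambda_as_a}{1+\sum_{a\in G_j}\lambda_at_a},\qquad j=1,\dots,r. \tag{4}$$

The DM pools the evidence within each group. She averages it with a benchmark, $\Psi_j(z)$, formed from her current beliefs about all the groups. The coefficients of $\Psi$ express similarity between actions, and they may be negative or asymmetric.

**Theorem 2 (Network Representation).** *System (4) always has a unique solution, and it lies in $(0,1)^r$. A learning rule is a network rule if and only if it is linear and $K$ has no zero column.*

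*Proof.* In Appendix B. ■

A zero column belongs to an action whose outcomes are ignored altogether. Hence, with at least two actions, every connected inductive rule is Bayesian or a network rule.

## 5 One-Way Spill-Overs

Without connectedness, the two kinds of learning can coexist. Let $\mu_a$ be a nonlinear Bayesian belief based only on trials of $a$, and let $\mu_b=(s_b+\mu_a)/(t_b+1)$. The DM uses what she knows about $a$ as a starting point for $b$, but never reasons in the other direction. This rule is inductive, and it is neither Bayesian nor linear.

To describe all such combinations, let $\sigma_aF(n)$ and $\varphi_aF(n)$ denote the values of a function $F$ of counts after one more success, respectively failure, of $a$. Set

$$P_aF=\mu_a\,\sigma_aF+(1-\mu_a)\,\varphi_aF.$$

A *martingale* is a bounded function $F$ with $P_aF=F$ for every $a$. It is a martingale *on* $U\subseteq\mathcal A$ if it depends only on $n_U$.

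**Theorem 3 (General Representation).** *A learning rule is inductive if and only if $\mathcal A$ can be partitioned into a possibly empty core $C$ and blocks $B_1,\dots,B_q$, $q\ge0$, such that:*

*(i) $\mu_C$ depends only on $n_C$ and is Bayesian.*

*(ii) For each block $B$, with $U$ the union of $C$ and the preceding blocks,*

$$\mu_B(n)=(I+K_BT_B)^{-1}\big(m_B(n_U)+K_Bs_B\big), \tag{5}$$

*where $K_B$ is a constant matrix and the coordinates of $m_B$ are martingales on $U$.*

*Moreover, the partition can be chosen so that the following hold.*

*(iii) Each $K_B$ is the $1\times1$ zero matrix or has no zero column.*

*(iv) The martingales on $C$ are the posterior expectations of bounded measurable functions of $p_C$. The martingales on $U\cup B$ are the functions $\alpha+\sum_{b\in B}\beta_b\mu_b$, where $\alpha$ and the $\beta_b$ are martingales on $U$, and no $\beta_b$ depends on the count of an action that influences a member of $B$.*

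*Proof.* In Appendix B. ■

By (iii), each block either ignores its own outcomes or follows a network rule whose benchmark moves with the evidence on earlier actions. Part (iv) lists recursively the ways in which that benchmark can move.

## 6 Ranked Actions

In many applications the DM knows, before seeing any evidence, that one action is more likely to succeed than another. A network rule cannot preserve such knowledge, since enough contrary evidence overturns any ranking. This leaves only the core.

**Definition.** Action $a$ is **responsive** if $\mu_{(h,a,1),a}\ne\mu_{(h,a,0),a}$ for some $h$. Two actions are **ranked** if they can be named $a$ and $b$ so that $\mu_{h,a}\le\mu_{h,b}$ for all $h$, with strict inequality for some $h$.

**Theorem 4 (Ranked Actions, Bayesian Rule).** *Suppose that every action is responsive and is ranked against some other action. Then the rule is inductive if and only if it is Bayesian.*

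*Proof.* In Appendix B. ■

Connectedness is not required. A first application is the pricing problem of Rothschild (1974), where an action is a posted price and a success is a sale.

**Corollary 4.1.** *Consider a seller with finitely many prices, at least two, each of them responsive. Suppose her rule is inductive and, after every history, she considers a sale strictly less likely at a higher price. Then she is Bayesian, with a unique prior concentrated on nonincreasing demand curves.*

A second application concerns larger outcome sets. Let each of finitely many actions $a$ have a finite set $S_a$ of outcomes. A *test* is a pair $(a,E)$ with $\varnothing\ne E\subsetneq S_a$: the DM takes $a$ and learns whether the outcome lies in $E$. After each history of tests she holds a full-support belief on each $S_a$. This defines a learning rule whose actions are the tests.

**Corollary 4.2.** *Suppose $|S_a|\ge3$ for every $a$, the rule on tests is inductive, and every test is responsive. Then there is a unique prior on $\prod_a\Delta(S_a)$ whose Bayesian updates give the DM's beliefs after every history of tests.*

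*Proofs.* In Appendix B. ■

If the DM treats seeing the outcome $x$ as a positive result of the test $(a,\{x\})$, the same prior governs fully observed histories. Her beliefs are then consistent with a strongly exchangeable process.

## 7 Further Discussion

### 7.1 Related Literature

For a single binary action, FD and LC give exchangeability by a one-line calculation, which we do not claim as new. Martingale beliefs for a single sequence are studied by Lehrer and Teper (2015) and, as conditional identity in distribution, by Berti et al. (2004). They underlie the martingale posteriors of Fong et al. (2023) and the tests of Augenblick and Rabin (2021).

Existing characterizations of exchangeability add a restriction on the probabilities of several observations. Kallenberg (1988) combines the martingale property with stationarity, and Lehrer and Shaiderman (2020) combine frequency dependence with stationarity. Fortini et al. (2000) combine frequency dependence with symmetry of the next two observations; see also Fudenberg and Lanzani (2026). Closest to this paper, Fortini et al. (2018, Proposition 3.6) obtain partial exchangeability of several sequences from a martingale condition and order invariance. They start from one joint law for all the sequences, and require invariance of its conditional probabilities given arbitrary sets of past values. We assume no joint law, and Proposition 5 below shows that there may be none. Cripps (2018) characterizes Bayes' rule by related properties of updating, with the states and likelihoods given in advance.

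The linear formulas have a long history. For symmetric positive semidefinite $K$, (3) is a Gaussian posterior mean, familiar from credibility theory and linear Bayes methods (Bühlmann, 1967; Hartigan, 1969). Diaconis and Ylvisaker (1979) characterize conjugate priors by linearity within the Bayesian class. System (4) has the form of the opinion model of Friedkin and Johnsen (1990), and the one-way dependence in Theorem 3 resembles the "cuts" discussed by Plummer (2015). Our contribution is necessity: the axioms mention neither priors nor linearity, and they allow nothing else.

### 7.2 Consistency with a Stochastic Process

Piermont and Teper call beliefs *consistent* with a process if they are conditional probabilities of one distribution over the outcomes of all actions in all periods. A non-Bayesian inductive DM might be thought to believe in some process that is not exchangeable. If she is able to wait a period, this is impossible.

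**Proposition 5.** *An inductive rule is Bayesian if and only if, for each $a$, the probability $\mu_a\,\sigma_a\mu_a$ of two successive successes is a martingale. Consequently, if the DM also has a safe action that leaves beliefs unchanged, a non-Bayesian inductive rule is consistent with no process.*

*Proof.* In Appendix B. ■

Such a DM believes that inserting an experiment never changes the odds of a single success, yet sometimes changes the odds of two in a row.

### 7.3 A Comment on the Assumptions

OM excludes models with conclusive news, in which an action may be incapable of success. Under FD and LC it holds automatically once every action has both succeeded and failed (apply Lemma 2 to each action separately). Without OM, Theorem 3 therefore describes the rule from any such history onwards. We do not classify the earlier beliefs.

Theorem 1 does not extend as it stands to larger outcome sets that are always observed in full. Let each outcome be a pair of bits. A DM can forecast the first bits by a nonlinear Bayesian rule and, independently, the second bits by (1). Corollary 4.2 relies on her being able to choose what to observe.

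## A Lemmas

Throughout this appendix, FD and LC hold. Write $D_a=\sigma_a-\varphi_a$ and $v_a=\mu_a(1-\mu_a)>0$. The operators $\sigma_a,\varphi_b,D_c$ commute with one another, and

$$P_aF=\varphi_aF+\mu_aD_aF,\qquad D_a(FG)=D_aF\cdot\sigma_aG+\varphi_aF\cdot D_aG, \tag{6}$$

$$P_a(FG)=P_aF\cdot P_aG+v_a\,D_aF\cdot D_aG. \tag{7}$$

LC says that each $\mu_b$ is a martingale. For $a\ne b$, the relation $a\to b$ says that $D_a\mu_b\not\equiv0$. By (6), if $P_aF=F$ and $D_aF\equiv0$, then $F$ does not depend on the count of $a$. Freezing the counts of some actions gives a rule on the others, which inherits the axioms.

For $a\neq b$, define

$$\kappa_{ab}=\mu_a\,\sigma_a\mu_b-\mu_b\,\sigma_b\mu_a=v_aD_a\mu_b-v_bD_b\mu_a. \tag{8}$$

The second equality uses $\sigma_a\mu_b=\mu_b+(1-\mu_a)D_a\mu_b$, which follows from LC.

**Lemma 1.** *For $a\ne b$ and every function $F$ of counts,*

$$P_aP_bF-P_bP_aF=\kappa_{ab}\,D_aD_bF.$$

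*Proof.* Trying $a$ then $b$, and trying $b$ then $a$, give two distributions for the pair (outcome of $a$, outcome of $b$). By LC, both have marginals $\mu_a$ and $\mu_b$. Their difference is $\kappa_{ab}$ at $(1,1)$. It is therefore $\kappa_{ab}$ at $(0,0)$ and $-\kappa_{ab}$ at $(1,0)$ and $(0,1)$. ■

We use the multivariate Hausdorff moment theorem (Hildebrandt and Schoenberg, 1933), in the form that gives de Finetti's (1938) theorem on partial exchangeability: *if $M\ge0$ is a function of counts and $M=\sigma_aM+\varphi_aM$ for all $a$, then $M(n)=\int\ell_n\,d\rho$ for a unique finite Borel measure $\rho$ on $[0,1]^{\mathcal A}$.*

**Lemma 2.** *Suppose $\kappa_{ab}\equiv0$ for all $a\neq b$, which is vacuous when there is one action. Then (2) holds for a unique probability measure $\theta$ on $[0,1]^{\mathcal A}$. OM holds if and only if $\theta$ is concentrated on $(0,1)^{\mathcal A}$. The martingales are the functions $\int g\,\ell_n\,d\theta\big/\int\ell_n\,d\theta$ with $g$ bounded and measurable.*

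*Proof.* LC gives $\mu_a(1-\sigma_a\mu_a)=(1-\mu_a)\varphi_a\mu_a$. With FD, this shows that swapping adjacent trials of the same action preserves the probability of a history. The proof of Lemma 1 shows the same for different actions. So this probability is a function $M(n)>0$ of the count, and $M=\sigma_aM+\varphi_aM$. The moment theorem gives $\theta$, and $\mu_a=\sigma_aM/M$ is (2).

The initial probability of $k$ successes of $a$ tends to $\theta(p_a=1)$, and that of $k$ failures to $\theta(p_a=0)$. Since posteriors are absolutely continuous with respect to $\theta$, the claim about OM follows.

Let $F$ be a martingale with $|F|\le c$. The moment theorem applies to $(c+F)M$ and $(c-F)M$. By uniqueness, the two measures sum to $2c\theta$. The first is thus $(c+g)\theta$ with $|g|\le c$, which gives the formula. Conversely, posterior expectations are martingales. ■

The next lemma turns an alternative that holds at each history into one that holds globally. Let $\mathcal F$ be the algebra generated by the martingales and all their shifts under the operators $\sigma_a,\varphi_a$.

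**Lemma 3.** *Let the rule be inductive and let $F,G\in\mathcal F$.*

*(a) If $\sigma_aF\equiv0$ or $\varphi_aF\equiv0$, then $F\equiv0$.*

*(b) If $FG\equiv0$, then $F\equiv0$ or $G\equiv0$.*

*Proof.* Let $\mathcal O$ be the algebra of bounded continuous functions on $\{(x,y)\in\mathbb C^2:\operatorname{Re}x\ge0,\ \operatorname{Re}y\ge0\}$ that are holomorphic in the interior. By the identity theorem, $\mathcal O$ has no zero divisors.

The zeros $\alpha_k$ of a nonzero bounded holomorphic function on the unit disc satisfy $\sum_k(1-|\alpha_k|)<\infty$ (Rudin, 1987, Theorem 15.23). The map $x\mapsto(x-1)/(x+1)$ then shows that a bounded holomorphic function on the right half-plane that vanishes at all positive integers is zero. Apply this in each variable and use continuity. An element of $\mathcal O$ that vanishes at all pairs of positive integers is therefore zero.

Let $\mathcal R$ consist of the functions on $\{0,1,\dots\}^2$ of the form $X/Y$, with $X,Y\in\mathcal O$ and $Y$ nonzero at every such point. This is an algebra closed under shifts. By the preceding paragraphs it has no zero divisors, and an element that vanishes at all pairs of positive integers vanishes everywhere.

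An *$a$-slice* of a function of counts is obtained by freezing all actions but $a$. We regard it as a function of the numbers $(i,j)$ of successes and failures of $a$. By Lemma 2 for one action, each $a$-slice of a martingale has the form

$$\int g(p)\,p^i(1-p)^j\,d\rho(p)\Big/\int p^i(1-p)^j\,d\rho(p),$$

with $g$ bounded and $\rho$ concentrated on $(0,1)$. Both integrals extend to elements of $\mathcal O$. Hence every slice of every element of $\mathcal F$ lies in $\mathcal R$. This proves (a).

For (b), suppose $F(n)\ne0$ and $G(n')\neq0$. The $a$-slice of $F$ through $n$ and the $a$-slice of $G$ through $n'$ are nonzero, so their product is nonzero at some $(i,j)$. Replace the record of $a$ in both $n$ and $n'$ by $(i,j)$. Then $F(n)$ and $G(n')$ remain nonzero. After doing this for every action we have $n=n'$, so $FG\not\equiv0$. ■

For actions $a,b$, possibly equal, write $a\perp b$ if $D_aD_bF\equiv0$ for every martingale $F$. This relation is symmetric.

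**Lemma 4.** *Let the rule be inductive.*

*(a) If $\kappa_{ab}\not\equiv0$, then $a\perp b$, and $a\to b$ or $b\to a$.*

*(b) If $c\to b$ and $c\perp b$, then $b\perp b$.*

*(c) Suppose $c\perp c$ and a directed path of influence leads from $c$ to $b$. Then $b\perp b$, and for every $a$, $a\perp c$ implies $a\perp b$.*

*Proof.* For a martingale $F$, Lemma 1 gives $\kappa_{ab}D_aD_bF\equiv0$. Both factors lie in $\mathcal F$, so (a) follows from Lemma 3 and (8).

Now suppose $a\perp c$. If $D_aD_cX\equiv D_aD_cY\equiv0$, two applications of the product rule give

$$D_aD_c(XY)=\varphi_aD_cX\cdot\sigma_cD_aY+\varphi_cD_aX\cdot\sigma_aD_cY. \tag{9}$$

Let $F$ be a martingale. Apply $D_aD_c$ to the identity $F=\varphi_bF+\mu_bD_bF$, using (9) with $X=\mu_b$ and $Y=D_bF$. We obtain

$$0=\varphi_aD_c\mu_b\cdot\sigma_cD_aD_bF+\varphi_cD_a\mu_b\cdot\sigma_aD_cD_bF. \tag{10}$$

Here $a,b,c$ need not be distinct. If $c\perp b$, the second term vanishes. Lemma 3 then yields

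$$a\perp c,\quad c\to b,\quad c\perp b\quad\Longrightarrow\quad a\perp b. \tag{11}$$

Taking $a=b$ proves (b).

For (c), it suffices to treat a single edge $c\to b$. With $a=c$, the two terms in (10) coincide, and Lemma 3 gives $c\perp b$. Then $b\perp b$ by (b), and the remaining assertion is (11). ■

Observe that $D_aD_bF\equiv0$ for all $a,b$ if and only if $F$ is affine in $s$ for each fixed $t$. In that case $D_aF$ depends only on $t$.

**Lemma 5.** *Suppose $\mu$ is affine in $s$ for each $t$. Let $V$ be the space of functions $F$, bounded or not, that are affine in $s$ for each $t$ and satisfy $P_aF=F$ for all $a$. Then $V$ is spanned by the constants and the functions $w_a=s_a-t_a\mu_a$. The rule is linear, with unique parameters*

$$m=\mu(0),\qquad Ke_b=\frac{D_b\mu(0)}{1-D_b\mu_b(0)}, \tag{12}$$

*where $e_b$ is the $b$-th unit vector.*

*Proof.* LC gives $P_aw_b=w_b$ for $a\ne b$, and $P_aw_a=s_a+\mu_a-(t_a+1)\mu_a=w_a$. So $w_a\in V$. At the zero count, $w=0$, $D_aw_b=0$ for $a\neq b$, and $D_aw_a=1-D_a\mu_a>0$. For the first claim it therefore suffices to show that $F\in V$ vanishes if $F(0)=0$ and $D_aF(0)=0$ for all $a$.

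Applying $D_a$ to $F=\varphi_bF+\mu_bD_bF$ gives

$$D_aF(t)=D_aF(t+e_b)+D_a\mu_b(t)\,D_bF(t+e_a). \tag{13}$$

Suppose inductively that $F(t,\cdot)=0$ and $D_aF(t)=0$ for all $a$. By (6), $F(t+e_b,\cdot)=0$. Put $x=D_aF(t+e_b)$ and $y=D_bF(t+e_a)$. Equation (13) and its counterpart with $a,b$ interchanged give

$$x=-D_a\mu_b(t)\,y,\qquad y=-D_b\mu_a(t)\,x.$$

Both coefficients are less than one in absolute value, so $x=y=0$. This completes the induction.

Since each $\mu_a\in V$, we have $\mu=m+Kw$ for some $m$ and $K$. Evaluating this identity and its differences at the zero count gives (12). The identity can be written $(I+KT)\mu=m+Ks$. If $t_b\geq1$, comparing $s=e_b$ with $s=0$ shows that $Ke_b$ lies in the range of $I+KT$. That range thus contains the range of $KT$, and hence every vector $x=(I+KT)x-KTx$. So $I+KT$ is invertible. ■

## B Proof of Main Theorems

### B.1 The Dichotomy and Network Rules

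**Proof of Theorem 1.**

*[Step 1: Sufficiency.]* Bayesian rules are clearly inductive. Consider a linear rule. FD is immediate. With $E=e_ae_a^{\top}$,

$$\big(I+K(T+E)\big)P_a\mu=m+K(s+\mu_ae_a)=\big(I+K(T+E)\big)\mu,$$

which gives LC.

For OM, fix a count and let $d_k=D_a\mu_a(t+ke_a)\in(-1,1)$. By (13), $d_{k+1}=d_k/(1+d_k)$, so $d_k\le1/(k+1)$ by induction. After $k\ge1$ further successes of $a$, the probability of a failure is

$$(1-\mu_a)\prod_{j<k}(1-d_j)\ \ge\ \frac{(1-\mu_a)(1-d_0)}{k}.$$

These numbers have infinite sum, so the probability of an unbroken run of successes tends to zero. Runs of failures are treated in the same way. □

*[Step 2: Necessity.]* Let the rule be connected and inductive. If every $\kappa_{ab}$ vanishes identically, it is Bayesian by Lemma 2. Otherwise, Lemma 4(a) and (b) give an action $c$ with $c\perp c$. By connectedness and Lemma 4(c), $a\perp a$ for all $a$. Applying Lemma 4(c) along a path from $a$ to $b$ now gives $a\perp b$ for all $a,b$. Thus $\mu$ is affine in $s$, and Lemma 5 shows that the rule is linear. Lemmas 2 and 5 also give uniqueness. □

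*[Step 3: The overlap.]* Let the rule be both Bayesian and linear, and let $a\to b$. Then $\kappa_{ab}\equiv0$, that is,

$$v_a\,D_a\mu_b(t)=v_b\,D_b\mu_a(t).$$

Fix $t$ with all coordinates at least $2$, at which $D_a\mu_b(t)$ and $D_a\mu_b(t-e_a)$ are nonzero. Both sides are polynomials of degree at most two in $s$. They agree on a grid with at least three values of each coordinate, so they agree as polynomials. The affine function $\mu_b(t,\cdot)$ is nonconstant, and comparing zero sets gives $\mu_a=\mu_b$ or $\mu_a=1-\mu_b$ at this $t$.

Put $Z=(\mu_a-\mu_b)(\mu_a+\mu_b-1)$. We have shown that $\varphi_aZ\cdot\varphi_aD_a\mu_b\cdot D_a\mu_b$ vanishes whenever all coordinates of $t$ are at least $2$. By Lemma 3, one of the two factors of $Z$ vanishes identically. Connectedness extends the conclusion to all pairs. ■

**Proof of Theorem 2.**

*[Step 1: Network rules are well defined.]* The right side of (4) is an affine self-map of the cube, so it has a fixed point $z$ there. Suppose the set $N=\{j:z_j\in\{0,1\}\}$ is nonempty. For $j\in N$, equation (4) forces $\Psi_j(z)=z_j$, which is an extreme value of $\Psi_j$ on the cube. Since $z$ lies in the relative interior of the face $\{y:y_N=z_N\}$, $\Psi_j$ is constant on that face. So $\Psi$ maps the face into itself and has a fixed point in it, contrary to assumption.

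Thus every solution in the cube is interior. If the linear system (4) had a second solution, the line through the two solutions would meet the boundary. So the system is nonsingular. □

*[Step 2: Network rules are linear.]* Write $\Psi(y)=\bar m+W(y-\bar m)$, where $\bar m$ is the fixed point of $\Psi$. Let $J_{aj}=1$ and $\Lambda_{ja}=\lambda_a$ if $a\in G_j$, with all other entries zero. By Step 1, $I-W+\Lambda TJ$ is invertible for every $t$, including $t=0$. We have $\mu=Jz$, and (4) reads $z-\Psi(z)=\Lambda w$. Hence

$$\mu=J\bar m+Kw,\qquad K=J(I-W)^{-1}\Lambda,$$

and $K$ has no zero column. If $(I+KT)x=0$, then $x=Jy$ for some $y$ with $(I-W+\Lambda TJ)y=0$, so $x=0$. Finally, interchanging the outcome labels of $a$ replaces $\mu_a$ by $1-\mu_a$ and $w_a$ by $-w_a$. This preserves linearity, changing the signs of row $a$ and column $a$ of $K$. □

*[Step 3: Recovering the groups.]* Let the rule be linear, with no zero column in $K$. For integers $k\ge1$, define

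$$\Phi_k(x)=(I+kK)^{-1}(m+kKx)=x+(I+kK)^{-1}(m-x).$$

At a vertex $x$ of $[0,1]^{\mathcal A}$, this is the belief at $t=k\mathbf 1$, $s=kx$. So $\Phi_k$ maps the cube into itself, and the matrices $(I+kK)^{-1}$ are bounded. Their entries are rational in $k$, so they converge to a limit $I-\Pi$. The identity $kK(I+kK)^{-1}=I-(I+kK)^{-1}$ gives

$$\Pi K=K\Pi=K,\qquad \Pi^2=\Pi,\qquad \operatorname{range}\Pi=\operatorname{range}K.$$

In particular, $\Pi$ has no zero column.

The limit map $x\mapsto m+\Pi(x-m)$ preserves the cube. Hence $Q=(|\Pi_{ab}|)$ satisfies $Q\mathbf 1\le\mathbf 1$. Entrywise $Q\le Q^2$, while $Q^2\mathbf 1\le Q\mathbf 1$, so $Q^2=Q$. Then $Q(\mathbf 1-Q\mathbf 1)=0$, and the absence of zero columns gives $Q\mathbf 1=\mathbf 1$.

The structure of idempotent stochastic matrices is classical (Doob, 1942). Each row of $Q$ is a stationary distribution, and each state has positive weight in some row. So all states are recurrent. Let $G_1,\dots,G_r$ be the communicating classes. Within a class, every row equals the unique stationary distribution of that class. Thus $Q_{ab}=\lambda_b>0$ if $a$ and $b$ share a class, and $Q_{ab}=0$ otherwise.

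Since $\Pi^2=\Pi$ and $Q^2=Q$, there is no cancellation in $\Pi_{ac}=\sum_b\Pi_{ab}\Pi_{bc}$. Within a class, therefore, $\operatorname{sgn}\Pi_{ac}=\operatorname{sgn}\Pi_{ab}\operatorname{sgn}\Pi_{bc}$. It follows that $\operatorname{sgn}\Pi_{ab}=\epsilon_a\epsilon_b$ for some signs $\epsilon_a$. Interchange the outcome labels of the actions with $\epsilon_a=-1$. In the notation of Step 2, we now have $\Pi=J\Lambda$ and $\Lambda J=I$. □

*[Step 4: Recovering $\Psi$.]* Evaluating the limit map at $0$ and at $\mathbf 1$ shows that $m-\Pi m$ is both nonnegative and nonpositive. So $m=J\bar m$ with $\bar m\in(0,1)^r$. Also $K=J\bar K\Lambda$ with $\bar K=\Lambda KJ$, and $\bar K$ is invertible because $K$ has rank $r$. Hence $\mu=Jz$ with $z=\bar m+\bar K\Lambda w$.

Put $g(y)=\bar K^{-1}(\bar m-y)$. For $y\in[0,1]^r$,

$$\Phi_k(Jy)=J\big(y+g(y)/k+o(1/k)\big).$$

Thus $g_j(y)\ge0$ when $y_j=0$, and $g_j(y)\le0$ when $y_j=1$. Choose $\eta>0$ with $\eta|(\bar K^{-1})_{jj}|\le1$ for all $j$, and let $\Psi(y)=y+\eta g(y)$. Then $\Psi_j$ is nondecreasing in $y_j$, at least $0$ at $y_j=0$, and at most $1$ at $y_j=1$. So $\Psi$ preserves the cube, and its only fixed point is $\bar m$. Finally, $z-\Psi(z)=\eta\Lambda w$, which is (4) with weights $\eta\lambda_a$. ■

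We record two facts for later use. The relabeling and the groups constructed above depend only on $K$. Also, (4) implies:

**(R)** *Fix $y\in\{0,1\}^r$. If every action is tried $k$ times, and all outcomes in group $G_j$ equal $y_j$, then $z\to y$ as $k\to\infty$.*

### B.2 General Rules and Ranked Actions

**Proof of Theorem 3.**

*[Step 1: Sufficiency.]* Assume (i) and (ii). FD is clear, as are LC and OM for the beliefs about the core. For fixed $n_U$, (5) is a linear rule on $B$. Step 1 of the proof of Theorem 1 then gives OM for $b\in B$, and $P_b\mu_B=\mu_B$. For $u\in U$ we have $P_u\mu_B=\mu_B$, because $\mu_B$ is affine in $m_B$ with coefficients that do not depend on $n_U$. Trials of later actions leave $\mu_B$ unchanged. □

*[Step 2: The core.]* Let the rule be inductive. Put $L=\{a:a\perp a\}$ and $C=\mathcal A\setminus L$. By Lemma 4(c), no action in $L$ influences an action in $C$, so $\mu_C$ depends only on $n_C$. If $\kappa_{ab}\not\equiv0$ for some $a,b\in C$, Lemma 4(a) and (b) would place one of them in $L$. So Lemma 2 applies to $C$. It gives (i) and the first sentence of (iv). □

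*[Step 3: The blocks.]* Let the blocks be the strongly connected components of the influence graph on $L$, ordered so that no block influences an earlier one. Fix a block $B$ and let $U$ be as in (ii). Then $\mu_U$ depends only on $n_U$, and $\mu_B$ only on $n_{U\cup B}$. Lemma 4(c) gives $a\perp b$ for all $a,b\in B$. By Lemma 5, for each $n_U$ the rule $\mu_B(n_U,\cdot)$ is linear. Its initial belief $m_B(n_U)=\mu_B(n_U,0)$ is a vector of martingales on $U$.

We show that its matrix does not depend on $n_U$. Suppose $u\in U$ influences some $b\in B$. As $b$ does not influence $u$, (8) gives $\kappa_{ub}\not\equiv0$. By Lemma 4(a) and (c),

$$u\perp b'\quad\text{for all }b'\in B. \tag{14}$$

If $u$ influences no member of $B$, then $D_u\mu_B\equiv0$. In both cases $D_uD_b\mu_B\equiv0$ for every $b\in B$. Moreover, $P_u$ commutes with $D_b$, since $\mu_u$ does not depend on $n_B$. Thus $P_uD_b\mu_B=D_b\mu_B$, and so $D_b\mu_B$ does not depend on the count of $u$. By (12), $K_B$ is constant. This proves (ii).

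If column $b$ of $K_B$ is zero, then $b$ influences no member of $B$, so $B=\{b\}$. This proves (iii). □

*[Step 4: The martingales.]* The functions listed in (iv) are martingales by (7). Conversely, let $F$ be a martingale on $U\cup B$. Fix $n_U$. Lemma 5 gives $F=F_0+\gamma\cdot w_B$, where $F_0$ and $\gamma$ do not depend on $n_B$. At $t_B=k\mathbf 1$,

$$w_B=(I+kK_B)^{-1}(s_B-km_B).$$

The affine extension of $F$ to $s_B\in[0,k]^B$ is bounded uniformly in $k$. If $K_Bx=0$, take $s_B=k(m_B+\eta x)$ with $\eta>0$ small. Then $w_B=k\eta x$, so $\gamma\cdot x=0$. Hence $\gamma$ lies in the row space of $K_B$, and $F$ is an affine function of $\mu_B=m_B+K_Bw_B$.

If $K_B=0$, then $F$ is a martingale on $U$. Otherwise, Theorem 2 lets us write

$$F=\alpha(n_U)+\beta(n_U)\cdot z,$$

where $z$ is the vector of group beliefs. The groups and the relabeling do not depend on $n_U$. By (R), $\alpha$ and $\beta$ are unique and bounded.

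Suppose $u\in U$ influences a member of $B$. For $b\in B$, the vector $D_bz$ depends only on $t_B$, so (14) gives $0=D_uD_bF=D_u\beta\cdot D_bz$. Thus $D_u\beta\cdot z$ does not depend on $s_B$, and (R) forces $D_u\beta\equiv0$. For every other $u\in U$, we have $D_uz\equiv0$. In both cases (7) gives

$$F=P_uF=P_u\alpha+P_u\beta\cdot z.$$

By uniqueness, $\alpha$ and the coordinates of $\beta$ are martingales on $U$. They have the independence stated in (iv), because $D_u\beta\equiv0$ whenever $u$ influences a member of $B$. Each $z_j$ equals $\mu_b$ or $1-\mu_b$ for some $b\in B$, which completes the proof. ■

**Proof of Theorem 4.** Bayesian rules are inductive. For the converse, take the partition in Theorem 3, satisfying (iii), and suppose it has a block. Let $B$ be the last block, let $a\in B$, and let $b$ be ranked against $a$. Freeze all counts outside $B$. Since $a$ is responsive, $K_B\neq0$, so $\mu_B$ is a network rule. By (R), $\mu_a$ comes arbitrarily close to both $0$ and $1$. There are three cases.

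- If $b\notin B$, then $\mu_b$ is a constant in $(0,1)$.
- If $b\in B$ lies in a different group from $a$, then (R) brings $(\mu_a,\mu_b)$ arbitrarily close to both $(0,1)$ and $(1,0)$.
- If $b$ lies in the group of $a$, then in the original labels either $\mu_b=\mu_a$ at all histories, or $\mu_b=1-\mu_a$ at all histories.

In no case are $a$ and $b$ ranked. Hence there are no blocks, and $\mathcal A=C$. ■

**Proof of Corollaries 4.1 and 4.2.** Suppose a rule is Bayesian and an affine function $c$ satisfies $c(\mu(n))\ge0$ for all $n$. The moment theorem then applies to $n\mapsto\int c\,\ell_n\,d\theta$. A finite signed measure on the cube is determined by its moments, so $c\,\theta$ is a nonnegative measure. Thus $c(p)\ge0$ almost surely. In particular, the prior inherits every affine identity and weak affine inequality satisfied by the beliefs.

Corollary 4.1 follows from this observation and Theorem 4.

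For Corollary 4.2, since $|S_a|\ge3$, every nonempty proper subset of $S_a$ strictly contains, or is strictly contained in, another. So every test is ranked against another, and Theorem 4 gives a unique prior over the success rates $p_{(a,E)}$. By the observation, almost surely

$$p_{(a,E)}=\sum_{x\in E}p_{(a,\{x\})}\qquad\text{and}\qquad\sum_{x\in S_a}p_{(a,\{x\})}=1.$$

This identifies the prior with a measure on $\prod_a\Delta(S_a)$. ■

**Proof of Proposition 5.** Put $H_a=\mu_a\,\sigma_a\mu_a$. For a Bayesian, $H_a$ is the posterior expectation of $p_a^2$, hence a martingale.

Suppose the rule is inductive but not Bayesian. By Lemmas 2 and 4, there is an edge $b\to a$ with $a\perp a$. If $H_a$ were a martingale, (9) would give

$$0=D_aD_aH_a=2\,\varphi_aD_a\mu_a\cdot\sigma_a\sigma_aD_a\mu_a.$$

By Lemma 3, $D_a\mu_a\equiv0$, and so $H_a=\mu_a^2$. Then (7) gives $0=P_bH_a-H_a=v_b(D_b\mu_a)^2$, contradicting $b\to a$.

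Finally, suppose the beliefs are consistent with a process and a safe action is available. Given a history of length $k$, consider the event that $a$ would succeed in both periods $k+2$ and $k+3$. Computed with the safe action in period $k+1$, its conditional probability is $H_a$. Computed with $b$ in that period, it is $P_bH_a$. So every $H_a$ is a martingale, and the rule is Bayesian. ■

## References

Ned Augenblick and Matthew Rabin. Belief movement, uncertainty reduction, and rational updating. *Quarterly Journal of Economics*, 136:933–985, 2021.

Patrizia Berti, Luca Pratelli, and Pietro Rigo. Limit theorems for a class of identically distributed random variables. *Annals of Probability*, 32:2029–2052, 2004.

Hans Bühlmann. Experience rating and credibility. *ASTIN Bulletin*, 4:199–207, 1967.

Martin W. Cripps. Divisible updating. 2018. *Working paper.*

Bruno de Finetti. Sur la condition d'équivalence partielle. *Actualités Scientifiques et Industrielles*, 739, 1938.

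Persi Diaconis and Donald Ylvisaker. Conjugate priors for exponential families. *Annals of Statistics*, 7:269–281, 1979.

Joseph L. Doob. Topics in the theory of Markoff chains. *Transactions of the American Mathematical Society*, 52:37–64, 1942.

Edwin Fong, Chris Holmes, and Stephen G. Walker. Martingale posterior distributions. *Journal of the Royal Statistical Society, Series B*, 85:1357–1391, 2023.

Sandra Fortini, Lucia Ladelli, and Eugenio Regazzini. Exchangeability, predictive distributions and parametric models. *Sankhyā, Series A*, 62:86–109, 2000.

Sandra Fortini, Sonia Petrone, and Polina Sporysheva. On a notion of partially conditionally identically distributed sequences. *Stochastic Processes and their Applications*, 128:819–846, 2018. Numbering as in arXiv:1608.00471.

Noah E. Friedkin and Eugene C. Johnsen. Social influence and opinions. *Journal of Mathematical Sociology*, 15:193–206, 1990.

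Drew Fudenberg and Giacomo Lanzani. Forecasts and conditionally i.i.d. models. 2026. *Working paper.*

John A. Hartigan. Linear Bayesian methods. *Journal of the Royal Statistical Society, Series B*, 31:446–454, 1969.

T. H. Hildebrandt and I. J. Schoenberg. On linear functional operations and the moment problem for a finite interval in one or several dimensions. *Annals of Mathematics*, 34:317–328, 1933.

Olav Kallenberg. Spreading and predictable sampling in exchangeable sequences and processes. *Annals of Probability*, 16:508–534, 1988.

Ehud Lehrer and Dimitry Shaiderman. Exchangeable processes: de Finetti's theorem revisited. *Mathematics of Operations Research*, 45:1153–1163, 2020.

Ehud Lehrer and Roee Teper. Who is a Bayesian? 2015. *Working paper.*

Evan Piermont and Roee Teper. Plans of action. May 2016. *Working paper.*

Evan Piermont and Roee Teper. Exploration and correlation. *Games and Economic Behavior*, 116:96–104, 2019.

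Martyn Plummer. Cuts in Bayesian graphical models. *Statistics and Computing*, 25:37–43, 2015.

Michael Rothschild. A two-armed bandit theory of market pricing. *Journal of Economic Theory*, 9:185–202, 1974.

Walter Rudin. *Real and Complex Analysis.* McGraw-Hill, third edition, 1987.
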